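# Non-Uniform Demand Stream Assignment on Fixed Paths Beyond Berge Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the non-uniform demand stream assignment problem, one source must deliver to each sink as many data streams as that sink's max-flow, along given paths and without intermediate decoding. Koo and Gill expressed this as a graph coloring problem and showed that it is polynomial-time solvable when the coloring graph is Berge. We extend their theorem to coloring graphs with odd holes. We prove that, once a necessary pairwise condition holds, solvability is decided by a subgraph built from the sinks that have a path on an odd hole. This gives a polynomial-time algorithm, for arbitrary rates and any number of sinks, whenever an interaction graph defined by those sinks has bounded treewidth. The Berge case has an empty interaction graph. Among minor-closed classes of interaction graphs, bounded treewidth is the exact limit of tractability unless P = NP. The exponent of our running time is exponential in the treewidth, which is unavoidable under the Exponential Time Hypothesis.

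## I. Introduction

When all sinks of a network want the same data, coding achieves the smallest of their max-flows [2], and a suitable code can be built in polynomial time [3]. A common rate leaves capacity unused at the better connected sinks. Cassuto and Bruck [4] therefore introduced non-uniform demands, in which a sink specifies how many source messages it wants but not which ones. They showed that the resulting problem is NP-hard.

Koo and Gill [1] studied the version in which every sink demands its own max-flow, the paths to the sinks are given, and data mixed on a shared edge is separated only at the sinks. We work in this model throughout. They reduced the problem to coloring a graph $\hat G$ with $n$ colors, where $n$ is the largest max-flow. Their main result [1, Theorem 6] is that the problem is polynomial-time solvable if $\hat G$ is Berge. A single odd hole anywhere in $\hat G$ makes that theorem inapplicable, and they exhibit a solvable four-sink network in which this happens.

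We show that the effect of odd holes is local. Call a sink *odd* if the vertex of one of its paths lies on an odd hole of $\hat G$. Assume the necessary condition that $\hat G$ has no clique of more than $n$ vertices. Then any coloring of the part of $\hat G$ that concerns the odd sinks can be turned into a coloring of all of $\hat G$ (Theorem 3).

The remaining difficulty is measured by an *interaction graph* $\Gamma$. Its vertices are the sinks of max-flow below $n$ that receive data from the paths of at least two odd sinks. Two of them are adjacent if they receive data from a common odd sink. With $t$ sinks, and with $\tau$ the treewidth of $\Gamma$, our main result (Theorem 6) solves the stream assignment problem in time
$$(n+1)^{2^{\tau+1}}(nt)^{O(1)}$$
once the contamination between paths has been computed. For bounded $\tau$ this is polynomial, whatever the rates, the number of sinks and the number of odd holes. If $\hat G$ is Berge, then $\Gamma$ is empty and the time is $O(n^2t^2+nt^4)$. The algorithm does not need to be told which sinks are odd.

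We also show that the hypothesis is hard to weaken. The problem is NP-hard for every minor-closed class of interaction graphs of unbounded treewidth, and it is NP-hard with only nine odd sinks. Under the Exponential Time Hypothesis, the exponent cannot be reduced to $2^{o(\tau)}$.

### A. Related Work

Cassuto and Bruck [4] give constructions for networks with at most two sinks of lower rate. Chekuri, Fragouli and Soljanin [5] study which fraction of the max-flows can be guaranteed in general. Cui *et al.* [6] treat the mixing of flows as a constraint satisfaction problem when the demanded messages are prescribed. For stream assignment itself, the closest result we know is the Berge theorem of [1]. It rests on the strong perfect graph theorem [7], and a coloring can then be found by the method of Grötschel, Lovász and Schrijver [8]. Our proofs use neither result.

The closest graph-theoretic precedent for Theorem 3 is due to Tucker [9]. He combines colorings across a stable cutset whose vertices lie on no odd hole; see also Corneil and Fonlupt [10]. In our setting the cutset consists of the fictitious vertices of $\hat G$. These form cliques of arbitrary size rather than a stable set, and they may lie on odd holes.

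Several of our tools are borrowed. Exchanging two colors on a connected component goes back to Kempe. Vertices with split neighborhoods, which resemble our path vertices, were studied for Berge graphs by Maffray and Preissmann [11]. Starting an exchange at a vertex with the most neighbors in a clique is a device also found in [12]. Counting colors by type, as in Lemma 4, follows Kobler and Rotics [13]. The binary labels in the Appendix are a standard route to doubly exponential lower bounds, used for example in [14].

### B. Outline of Paper

Section II fixes the model. Section III recalls the coloring graph and defines its odd core. Section IV reduces the problem to the odd core, and Section V proves the main theorem. The hardness proofs are in the Appendix.

## II. Notation and Definitions

The network is a directed acyclic graph with unit-capacity edges, a source $s$, and sinks $1,\dots,t$. For each sink $j$ we are given a maximum set $\mathcal P_j$ of edge-disjoint paths from $s$ to $j$. Put
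$$n_j=|\mathcal P_j|,\qquad n=\max_j n_j,\qquad \mathcal P=\bigcup_j\mathcal P_j .$$
The streams are the elements of $[n]=\{1,\dots,n\}$. Sink $j$ is *deficient* if $n_j<n$.

As in [1], data spreads downstream through shared edges. A path $p$ *contaminates* a path $q$ if there are paths $p=p_0,p_1,\dots,p_m=q$ and edges $e_1,\dots,e_m$ such that $e_a$ lies on both $p_{a-1}$ and $p_a$, and $e_{a+1}$ comes after $e_a$ on $p_a$.

Let $R(p)$ consist of the sink of $p$ and the sinks of all paths that $p$ contaminates. We say that $p$ *reaches* the sinks in $R(p)$, and that sink $i$ reaches $j$ if some path in $\mathcal P_i$ does. The sets $R(p)$ can be found by graph search in polynomial time. Running times below assume that they have been tabulated.

**Definition 1.** An assignment $f:\mathcal P\to[n]$ is *saturating* if it is injective on every $\mathcal P_j$. It is *decodable* if $f(p)\in f(\mathcal P_j)$ whenever $j\in R(p)$. A *solution* is a saturating and decodable assignment.

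The second condition is the criterion of [1, Theorem 1] for decodability without intermediate decoding.

A *hole* is an induced cycle of length at least four. A graph is *Berge* if neither it nor its complement has an odd hole. All graph colorings are proper, and $N(u)$ is the set of neighbors of $u$.

A *tree decomposition* of a graph is a tree of vertex sets, called bags, such that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. Every clique then lies in a bag. The *treewidth* is the least $\tau\ge0$ for which there is such a decomposition with all bags of size at most $\tau+1$.

## III. The Stream Assignment Problem and Its Odd Core

**Definition 2.** The *stream assignment problem* is to decide, given the network and the paths, whether a solution exists.

We recall the *coloring graph* $\hat G$ of [1]. It has a *regular* vertex for each path, which we identify with the path. For each sink $j$ it also has a set $W_j$ of $n-n_j$ *fictitious* vertices. Each $\mathcal P_j$ and each $W_j$ is a clique. A path $p$ is adjacent to all of $W_j$ when $j\in R(p)$, and there are no other edges.

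Two consequences of this definition will be used repeatedly.

* **(F1)** Adjacent fictitious vertices lie in the same $W_j$ and have the same closed neighborhood. Hence no two fictitious vertices are consecutive on an induced path with at least three vertices.
* **(F2)** Every regular neighbor of a vertex of $\mathcal P_i$ lies in $\mathcal P_i$.

Let $m_{ij}$ be the number of paths in $\mathcal P_i$ that reach $j$. The *pairwise condition* is
$$m_{ij}\le n_j\qquad\text{for all sinks } i,j. \tag{1}$$
This is the clique test of [1, Lemmas 4 and 5]. The following lemma is also from [1], and we include the short proof.

**Lemma 1.** The solutions are exactly the restrictions to $\mathcal P$ of the $n$-colorings of $\hat G$. If a solution exists, then (1) holds.

*Proof:* A solution $f$ extends to a coloring by giving $W_j$ the colors outside $f(\mathcal P_j)$. Conversely, an $n$-coloring uses every color on the $n$-clique $\mathcal P_j\cup W_j$. A path reaching $j$ avoids the colors of $W_j$, so its color occurs on $\mathcal P_j$.

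In a solution, the paths of $\mathcal P_i$ that reach $j$ carry distinct streams from $f(\mathcal P_j)$. This gives (1). ∎

For a set $I$ of sinks, we define three objects.

* $J(I)$ is the set of deficient sinks that are reached by at least two sinks of $I$.
* $\hat G_I$ is the subgraph of $\hat G$ induced by the sets $\mathcal P_i$ with $i\in I$ and $W_j$ with $j\in J(I)$.
* $\Gamma_I$ is the graph on $J(I)$ in which two sinks are adjacent if some sink of $I$ reaches both.

If $I\subseteq I'$, then $\hat G_I$ is an induced subgraph of $\hat G_{I'}$, and $\Gamma_I$ is a subgraph of $\Gamma_{I'}$.

**Definition 3.** Sink $i$ is *odd* if some odd hole of $\hat G$ contains a vertex of $\mathcal P_i$. Let $\mathcal O$ be the set of odd sinks. The *odd core* is $\hat G_{\mathcal O}$, and the *interaction graph* is $\Gamma=\Gamma_{\mathcal O}$.

## IV. An Algorithm for Reducing to the Odd Core

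Algorithm 1 adds one path to a partial coloring, recoloring other vertices as needed. It may fail, but only if the path belongs to an odd sink. Algorithm 2 uses these failures to discover the odd sinks that need separate treatment.

> **Algorithm 1: Insertion of a path**
>
> *Require:* an instance satisfying (1); an $n$-coloring of all fictitious vertices together with a set $X\subseteq\mathcal P$; a path $r\in\mathcal P_i\setminus X$.
>
> 1. Let $K=\mathcal P_i\cap X$. Choose a color $\alpha$ that is not used on $K$.
> 2. While $r$ has a neighbor of color $\alpha$:
>    * (a) Among these neighbors, choose $u$ with $|K\cap N(u)|$ maximum. Let $W_j$ be the set containing $u$.
>    * (b) Choose a color $\beta$ that is not used on $W_j\cup(K\cap N(u))$.
>    * (c) Let $C$ be the component containing $u$ in the subgraph induced by the vertices of colors $\alpha$ and $\beta$.
>    * (d) If $C$ contains a neighbor of $r$ of color $\beta$, report failure and stop. Otherwise exchange $\alpha$ and $\beta$ on $C$.
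> 3. Give $r$ the color $\alpha$.

> **Algorithm 2: Stream assignment through the odd core**
>
> 1. If (1) fails, report that there is no solution. Otherwise set $I=\emptyset$.
> 2. Find an $n$-coloring of $\hat G_I$. If none exists, report that there is no solution.
> 3. Extend this coloring to all fictitious vertices.
> 4. Insert the uncolored paths one at a time by Algorithm 1. If this fails at a path of sink $i$, add $i$ to $I$, discard the coloring, and return to step 2.
> 5. Output the colors of the paths.

**Lemma 2.** Algorithm 1 is well defined and takes $O(nt+t^3)$ time. If it does not fail, it returns an $n$-coloring of the fictitious vertices together with $X\cup\{r\}$. If it fails, then sink $i$ is odd.

*Proof:* The color $\alpha$ exists because $|K|<n$. As long as $\alpha$ is absent from $K$, (F2) shows that every neighbor of $r$ of color $\alpha$ is fictitious. So $u$ does lie in some $W_j$.

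The path $r$ and all paths of $K\cap N(u)$ reach $j$, and $r\notin K$. By (1),
$$|W_j\cup(K\cap N(u))|\le(n-n_j)+(m_{ij}-1)\le n-1 .$$
Hence $\beta$ exists, and $\beta\ne\alpha$ because $u\in W_j$.

An exchange in step 2(d) keeps the coloring proper. It removes $\alpha$ from $u$ and gives $\alpha$ to no neighbor of $r$. In particular, $\alpha$ stays absent from $K$. Initially each $W_j$ has at most one vertex of color $\alpha$, so the loop runs at most $t$ times. If it ends without failure, step 3 is legitimate.

For the running time, keep a table giving, for each sink $j$ and each color, the vertex of the clique $\mathcal P_j\cup W_j$ that has that color, if any. The numbers of paths in $K$ reaching each sink are computed once, in $O(nt)$ time. Two colors occupy at most $2t$ vertices, so each iteration takes $O(n+t^2)$ time.

Now suppose that the algorithm fails. Let $Q=x_0x_1\cdots x_\ell$ be a shortest path in $C$ from $x_0=u$ to a neighbor of $r$ of color $\beta$. It has the following properties.

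* $Q$ is induced in $\hat G$, and $\ell$ is odd because the colors alternate.
* $\ell\ge3$. Indeed, every colored common neighbor of $u$ and $r$ lies in $W_j\cup(K\cap N(u))$, where $\beta$ is not used.
* None of $x_0,\dots,x_{\ell-1}$ lies in $\mathcal P_i$. Such a vertex would lie in $K$, so it would be a neighbor of $r$ of color $\beta$, contrary to the choice of $Q$.

We claim that some $z\in\mathcal P_i$ outside $Q$ is adjacent to $x_0$ and $x_\ell$ but not to $x_{\ell-1}$. If $r$ is not adjacent to $x_{\ell-1}$, take $z=r$.

Otherwise $x_{\ell-1}$ is a neighbor of $r$ of color $\alpha$. It is therefore fictitious, and it was a candidate in step 2(a). By (F1), $x_\ell$ is regular, and so $x_\ell\in K$ by (F2). This vertex of $K$ is adjacent to $x_{\ell-1}$. It is not adjacent to $u$, since $Q$ is induced and $\ell\ge3$. But $u$ has at least as many neighbors in $K$ as $x_{\ell-1}$ has. Hence some $z\in K$ is adjacent to $u$ and not to $x_{\ell-1}$. As $z\ne x_\ell$, the vertex $z$ lies outside $Q$ and is adjacent to $x_\ell$. This proves the claim.

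By (F2), the neighbors of $z$ among $x_0,\dots,x_{\ell-1}$ are fictitious, so by (F1) no two of them are consecutive. Also, $z$ is not adjacent to $x_{\ell-1}$. The neighbors of $z$ therefore cut $Q$ into subpaths of length at least two, whose interiors contain no neighbor of $z$. Since $\ell$ is odd, one of these subpaths has odd length, which is at least three. Together with $z$ it forms an odd hole. Thus sink $i$ is odd. ∎

**Theorem 3.** An instance of the stream assignment problem has a solution if and only if it satisfies (1) and its odd core is $n$-colorable. Algorithm 2 finds a solution or correctly reports that none exists. It executes step 2 at most $|\mathcal O|+1$ times, always with $I\subseteq\mathcal O$. Apart from step 2, each pass takes $O(n^2t^2+nt^4)$ time.

*Proof:* By Lemma 1, both conditions are necessary, and every negative answer of the algorithm is correct.

Step 3 is always possible. If $j$ is deficient and $j\notin J(I)$, the colored neighbors of $W_j$ are paths of at most one sink. By (1) they use at most $n_j$ colors, which leaves $n-n_j$ colors for $W_j$.

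Step 4 inserts only paths of sinks outside $I$. By Lemma 2, each failure adds a new odd sink to $I$. Hence $I\subseteq\mathcal O$ throughout, and there are at most $|\mathcal O|+1$ passes. A pass makes at most $nt$ insertions, which gives the time bound. A pass that reaches step 5 has colored $\hat G$, and so it outputs a solution.

Finally, suppose that (1) holds and $\hat G_{\mathcal O}$ is $n$-colorable. Every graph met in step 2 is a subgraph of $\hat G_{\mathcal O}$, so the algorithm never answers negatively. It therefore outputs a solution. ∎

**Example 1.** Let $H$ be a simple graph with at least one edge, and let $n\ge3$. For each vertex $v$ of $H$, create an edge $(s,x_v)$ and a sink whose only path uses that edge. For each edge $uv$ of $H$, create a sink with $n$ paths, one through $(s,x_u)$ and another through $(s,x_v)$. No other edges are shared. This is a variant of the reduction in the Appendix of [1].

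Each path reaches at most one deficient sink. So a regular vertex on a hole of $\hat G$ has one regular and one fictitious neighbor on that hole. It follows that the holes of $\hat G$ arise exactly from the cycles of $H$, with the length tripled. The odd sinks correspond to the edges on odd cycles of $H$, and $\Gamma$ is the union of those cycles.

Suppose that $H$ is obtained from an arbitrary bipartite graph by attaching odd cycles, each at a single vertex. Then $\Gamma$ has treewidth at most two. The treewidth of $H$ and the number of disjoint odd holes in $\hat G$ can both be arbitrarily large.

### A. Shortcomings

A negative answer concerns only the given paths and the solutions of Definition 1. Other paths, precoding at the source, or intermediate decoding may still achieve the demanded rates.

Step 2 is also still a coloring problem. By Theorem 3, any hereditary class with a polynomial-time coloring algorithm gives a tractable family of instances, namely those whose odd cores lie in the class. The odd core may contain cliques of size $n$, however, so its own treewidth is of little use when the rates are large. The next section uses the treewidth of $\Gamma$ instead.

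## V. Efficiently-Solvable Problems with Odd Holes

We first give two implementations of step 2. Fix a set $I$ of sinks and write $J=J(I)$. In a coloring of $\hat G_I$, let $A_c$ be the set of $j\in J$ for which color $c$ is absent from $W_j$. These are the sinks of $J$ that receive stream $c$.

By the definition of $\hat G$, the graph $\hat G_I$ is $n$-colorable exactly when there is a list $A_1,\dots,A_n$ of subsets of $J$ with the following properties.

* **(A)** Each $j\in J$ belongs to exactly $n_j$ members of the list.
* **(B)** For each $i\in I$ there is an injection $f_i:\mathcal P_i\to[n]$ with $R(p)\cap J\subseteq A_{f_i(p)}$ for all $p\in\mathcal P_i$.

Given such a list, bipartite matching finds the maps $f_i$, and hence the coloring.

**Lemma 4.** If $\Gamma_I$ has treewidth at most $\tau$, then an $n$-coloring of $\hat G_I$ can be found, or shown not to exist, in time $(n+1)^{2^{\tau+1}}(nt)^{O(1)}$.

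*Proof:* Bodlaender's algorithm [15] finds a tree decomposition of minimum width, with $O(t)$ bags, in time $2^{O(\tau^3)}t^{O(1)}$. This is within the stated bound. For $i\in I$, let $B_i$ be the set of sinks of $J$ that $i$ reaches. It is a clique of $\Gamma_I$, so it lies in some bag.

A *profile* on a bag $B$ is a multiset of $n$ subsets of $B$. There are at most $(n+1)^{2^{|B|}}$ profiles. We restrict a profile or a list to a smaller set by intersecting each member with that set.

Call a profile on $B$ *admissible* if it satisfies (A) for every $j\in B$, and (B) for every $i$ with $B_i\subseteq B$. These conditions do not depend on the order of the members, and they can be tested in polynomial time.

We claim that a list satisfying (A) and (B) exists if and only if admissible profiles can be chosen for all bags so that adjacent bags have the same restriction to their intersection. One direction follows by restricting the list to each bag.

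For the other direction, root the tree and process each bag after its parent. Suppose that a list $A_1,\dots,A_n$ on the union $U$ of the processed bags restricts to the chosen profile on each of them. Let $B$ be the next bag and $B'$ its parent, so that $B\cap U=B\cap B'$. The two profiles agree on this set. We can therefore order the profile of $B$ as $A'_1,\dots,A'_n$ so that
$$A'_c\cap U=A_c\cap B\qquad\text{for every }c .$$
Replace each $A_c$ by $A_c\cup A'_c$. This gives the chosen profile on $B$ and changes nothing on $U$. Each instance of (A) or (B) is tested in some bag, so the final list satisfies all of them. The claim follows.

The profiles are chosen by dynamic programming from the leaves. Keep an admissible profile on a bag if every child has a kept profile that agrees with it on the intersection. Storing the restrictions of kept profiles in a search tree makes this test polynomial in $nt$ for each profile. A consistent choice exists exactly when a profile is kept at the root, and backtracking recovers it. ∎

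**Lemma 5.** If $|J|\le k$, the same task can be done in time $2^{O(k2^k)}(nt)^{O(1)}$.

*Proof:* For $A\subseteq J$, let the nonnegative integer $y_A$ be the number of occurrences of $A$ in the list. The length of the list and condition (A) are expressed by
$$\sum_A y_A=n,\qquad \sum_{A\ni j}y_A=n_j\quad(j\in J).$$
Condition (B) is equivalent to the inequalities
$$\sum_{A\in\mathcal U}y_A\ \ge\ \bigl|\{p\in\mathcal P_i: R(p)\cap J\in\mathcal U\}\bigr|$$
for all $i\in I$ and all families $\mathcal U$ of subsets of $J$ that are closed under taking supersets. Necessity is immediate. For sufficiency, take $Y\subseteq\mathcal P_i$, and let $\mathcal U$ consist of all supersets of the sets $R(p)\cap J$ with $p\in Y$. The inequality for $\mathcal U$ implies Hall's condition for $Y$.

This integer program has at most $2^k$ variables and $O(t\,2^{2^k})$ constraints. Kannan's algorithm [16] solves an integer program with $d$ variables in time $d^{O(d)}$ times a polynomial in its size. ∎

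We can now state the main theorem.

**Theorem 6.** Consider an instance of the stream assignment problem (given paths, no intermediate decoding) with $t$ sinks and largest max-flow $n$. Let its interaction graph have $k$ vertices and treewidth $\tau$. A saturating and decodable solution can be found, or shown not to exist, deterministically within each of the following time bounds:

1. $(n+1)^{2^{\tau+1}}(nt)^{O(1)}$;
2. $2^{O(k2^k)}(nt)^{O(1)}$;
3. $O(n^2t^2+nt^4)$, provided that $\hat G$ has no odd hole. In this case a solution exists if and only if (1) holds.

The odd sinks, $k$ and $\tau$ need not be known in advance.

*Proof:* Run Algorithm 2. By Theorem 3, step 2 is executed at most $t+1$ times, always with $I\subseteq\mathcal O$. Thus $\Gamma_I$ is a subgraph of $\Gamma$, so it has at most $k$ vertices and treewidth at most $\tau$. Implementing step 2 by Lemma 4 gives the first bound, and implementing it by Lemma 5 gives the second.

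If $\hat G$ has no odd hole, then $\mathcal O$ and the odd core are empty. There is at most one pass, and the third statement follows from Theorem 3. ∎

Part 3 contains Theorem 6 of [1], with an explicit running time for constructing the solution. Part 2 applies in particular to all networks with a bounded number of deficient sinks, however the paths overlap. One of these is the non-Berge network of [1, Example 2], which has three deficient sinks. Part 1 also allows the odd core to contain arbitrarily many deficient sinks, as in Example 1.

The next theorem limits further improvement. We write $M$ for the size of the input. The Exponential Time Hypothesis (ETH) [17] implies that 3-SAT on $m$ variables cannot be solved in time $2^{o(m)}$.

**Theorem 7.**

1. Let $\mathcal H$ be a minor-closed class of graphs, and restrict the stream assignment problem to instances whose interaction graph lies in $\mathcal H$. The problem is polynomial-time solvable if $\mathcal H$ has bounded treewidth, and NP-hard otherwise.
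2. Under ETH, the stream assignment problem cannot be solved in time $M^{2^{o(\tau)}}$, nor in time $M^{2^{o(k)}}$.

*Proof:* The polynomial case is Theorem 6. The graphs that exclude a fixed planar graph as a minor have bounded treewidth [18]. So a minor-closed class of unbounded treewidth contains every planar graph, and Theorem 9(1) of the Appendix applies.

For the second statement, take a 3-SAT formula on $m$ variables. It has $O(m^3)$ distinct clauses. By Theorem 9(3), it reduces in polynomial time to an instance with $M=m^{O(1)}$ and $\tau\le k=O(\log m)$. Either running time would then decide the formula in time $2^{m^{o(1)}}$. ∎

## VI. Conclusion

For stream assignment on given paths without intermediate decoding, the pairwise condition takes care of everything outside the odd core. The core can be colored in polynomial time when the interaction graph has bounded treewidth. Unless P = NP, no other minor-closed restriction on the interaction graph gives polynomial time.

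The proofs of Theorems 3 and 6 use only that $n\ge\max_j n_j$. They therefore also apply to the larger stream sets discussed in [1], with the coloring graph and its odd core formed for the larger value of $n$.

Two questions remain open here. The interaction graph can contain sinks that are contaminated by odd sinks but whose fictitious vertices lie on no odd hole. We do not know whether it is enough to bound the number of sets $W_j$ that meet an odd hole. We also do not know how to choose the paths so that the interaction graph has small treewidth.

## Appendix

We first show how to realize prescribed contamination in an actual network.

A *specification* consists of an integer $n$, a finite set $D$ with bounds $1\le b_j\le n$ for $j\in D$, and one or more disjoint *groups*. Each group has between $1$ and $n$ *items*, and each item $p$ has a nonempty *target* $T(p)\subseteq D$. Write $d_g$ for the largest size of a target in group $g$.

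The specification is *satisfiable* if the items can be given colors from $[n]$ so that items in the same group have distinct colors and, for every $j\in D$, the items whose targets contain $j$ use at most $b_j$ colors.

**Lemma 8.** From a specification one can construct, in polynomial time, an instance with largest max-flow $n$ that has a solution exactly when the specification is satisfiable. The instance has at most $|D|$ deficient sinks and at most $\sum_g d_g$ odd sinks.

*Proof:* For each item $p$, create an edge $(s,x_p)$. For each $j\in T(p)$, also create an edge $e_{p,j}$ on two new nodes. These will be the only shared edges. Every other edge used below is new and belongs to one path. A *private* path is one that shares no edge.

For each $j\in D$, create a sink with $b_j$ paths. One of them, $q_j$, passes through all the edges $e_{p,j}$ in some order. The others are private.

For each group $g$, create sinks $g_1,\dots,g_{d_g}$. For each item $p$ of $g$, sink $g_l$ has a path $p^l$ that begins with $(s,x_p)$. If $l\le|T(p)|$, this path next passes through $e_{p,j}$, where $j$ is the $l$-th element of $T(p)$. It then goes directly to $g_l$. Add private paths until $g_l$ has $n$ paths.

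The network is acyclic. The paths to each sink are edge-disjoint and use all of its incoming edges, so they form a maximum flow. Only sinks of $D$ can be deficient.

A path $p^l$ shares no edge after leaving $e_{p,j}$, and all paths of the item $p$ share their first edge. Consequently
$$R(p^l)\cap D=T(p),\qquad R(q_j)\cap D=\{j\}.$$
The closed neighborhood in $\hat G$ of a path to $j\in D$ is thus the clique $\mathcal P_j\cup W_j$. Such a path lies on no hole, so only the sinks $g_l$ can be odd.

Given a solution $f$, color each item $p$ with $f(p^1)$. This satisfies the specification.

Conversely, take a satisfying coloring. Give each $p^l$ the color of $p$, and give the unused streams to the private paths of $g_l$. For each $j\in D$, choose $b_j$ streams that include the colors of all items whose targets contain $j$, and assign them bijectively to $\mathcal P_j$. The assignment is saturating, and it is decodable at the sinks of $D$. It is also decodable at each $g_l$, which receives all $n$ streams. ∎

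**Theorem 9.** The stream assignment problem is NP-hard under each of the following restrictions:

1. $n=3$ and the interaction graph is planar;
2. there are at most nine odd sinks;
3. there are at most $6\lceil\log_2 n\rceil+1$ deficient sinks.

*Proof:* For the first statement, use Example 1 with $n=3$ and $H$ planar. Then $\Gamma$ is a subgraph of $H$. Decodability says exactly that all paths through $(s,x_v)$ carry the stream of the sink for $v$. Saturation can then be achieved exactly when adjacent vertices of $H$ have different streams. So a solution exists if and only if $H$ is 3-colorable, which is NP-complete to decide for planar graphs [19].

For the other statements we reduce from three-dimensional matching, which is NP-complete [19]. We are given disjoint sets $X_1,X_2,X_3$ of size $q\ge2$, and $n$ triples from $X_1\times X_2\times X_3$. The question is whether some $q$ of the triples cover all elements. We may assume that every element lies in a triple, so $n\ge q$.

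Give each element $x$ a nonempty set $E(x)$, called its label. The labels must be distinct and of equal size, and labels from different sets $X_a$ must be disjoint. Let $D$ be the union of all labels together with one new symbol $*$. There are four groups.

* Group $0$ has an item for each triple $(x_1,x_2,x_3)$, with target $E(x_1)\cup E(x_2)\cup E(x_3)$.
* For $a=1,2,3$, group $a$ has an item for each $x\in X_a$, with target $E(x)\cup\{*\}$.

Set $b_*=q$. For $j\ne *$, let $b_j$ be the number of items in group $0$ whose targets contain $j$.

Consider a satisfying coloring. Group $0$ uses every color once, so we may identify the colors with the triples. For each $j\ne *$, group $0$ already exhausts the bound $b_j$. Hence the color of an element $x$ is a triple whose target contains $E(x)$. By the conditions on the labels, that triple contains $x$. Since $b_*=q$, the elements use at most $q$ colors in total. So at most $q$ triples cover all elements.

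Conversely, suppose that $q$ triples cover all elements. These triples are then disjoint. Give each triple its own color, and give each element the color of the chosen triple that contains it. This satisfies the specification.

It remains to choose the labels and apply Lemma 8. With $E(x)=\{x\}$ we have $\sum_g d_g=3+2+2+2=9$, which proves the second statement.

For the third, name the elements of each $X_a$ by distinct binary strings of length $e=\lceil\log_2q\rceil$. If $x\in X_a$ has the name $\xi_1\cdots\xi_e$, put
$$E(x)=\{(a,h,\xi_h):1\le h\le e\}.$$
Then $|D|\le6e+1\le6\lceil\log_2n\rceil+1$. ∎
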